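# SECOND-ORDER CONDITIONS FOR SET-VALUED DIFFERENTIAL CONSTRAINTS WITHOUT A RANK CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic and Dirichlet variational problems with a constraint $\mathcal Az(t)+g(t,z(t))\in Q(t)$, where $\mathcal A$ is a first-order operator with constant coefficients. The sets $Q(t)$ are compact and convex, satisfy a uniform interior ball condition, and have support functions whose Laplacian in $t$ is bounded above. In the periodic case $\mathcal A$ is arbitrary. In the Dirichlet case it is of gradient type, and the sets are uniformly convex with Lipschitz support points. Under a Mangasarian–Fromovitz condition, and a regularity condition that is automatic for standard costs, we prove second-order necessary conditions for a Pontryagin minimum. They involve only integrable multipliers and a pointwise extra term, although nonintegrable multipliers may exist. For $C^2$ sets we obtain the exact second variation in every critical direction. It can be strictly smaller than the second variation along all parabolic arcs.

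**Key words.** set-valued constraints, gradient constraints, integrable multipliers, second-order admissible variations, second-order optimality conditions

**AMS subject classifications.** Primary, 49K21, 90C48; Secondary, 49J53

## 1. Introduction

We are concerned with the problem

$$(\mathcal P)\qquad \text{Minimize } F_0(z)\quad\text{subject to}\quad \begin{cases}F_i(z)\le0 & (1\le i\le p),\\ F_i(z)=0 & (p<i\le q),\\ G(z)(t)\in Q(t) & \text{for a.e. } t\in\Omega,\end{cases}$$

where

$$F_i(z)=\int_\Omega f_i(t,z,\mathcal Bz)\,dt,\qquad G(z)=\mathcal Az+g(\cdot,z).$$

Here $\mathcal A=\sum A_j\partial_j$ and $\mathcal B=\sum B_j\partial_j$ have constant matrix coefficients, and $Q(t)\subset\mathbb R^m$. The set $\Omega$ is either the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ (the *periodic case*) or a bounded open subset of $\mathbb R^n$ (the *Dirichlet case*).

The unknown ranges over $z_0+Z$, where $z_0$ is Lipschitz. The space $Z$ consists of the Lipschitz maps into $\mathbb R^N$ that are periodic or vanish outside $\Omega$, respectively. It carries the two norms

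$$\|h\|=\|h\|_\infty+\|\nabla h\|_\infty,\qquad [h]=\|h\|_\infty+\|\mathcal Bh\|_2.$$

Let $\mathbf Q$ be the set of selections of $Q$ in $L^\infty_m=L^\infty(\Omega,\mathbb R^m)$. The second-order conditions of Kawasaki [13] and Cominetti [6], and their extension [15, Theorem 1.1], apply to $(\mathcal P)$. They contain a multiplier $w^*\in(L^\infty_m)^*$ and the extra term $2\delta^*(w^*|V(x,d|\mathbf Q))$. Here $\delta^*$ is the support function. The set $V(x,d|\mathbf Q)$ of second-order admissible variations consists of those $v$ for which $x+sd+s^2(v+w)\in\mathbf Q$ whenever $s>0$ and $\|w\|_\infty$ are small.

Páles and Zeidan [15] expressed these objects in terms of the data. Write

$$a(t,\xi)=\delta^*(\xi|Q(t))-\langle\xi,x(t)\rangle .$$

If $Q$ has closed convex images and $\mathbf Q$ has interior points, then $\mathbf V=V(x,d|\mathbf Q)$ is nonempty exactly when $\langle\xi,d(t)\rangle_+^2\le M|\xi|a(t,\xi)$ for some $M$, a.e. $t$, and all $\xi$ [15, Theorem 2.5]. In that case [15, Corollary 2.3] gives

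$$\delta^*(\varphi|\mathbf V)=\int_\Omega\delta^*\big(\varphi(t)\big|V(x(t),d(t)|Q(t))\big)\,dt\qquad(\varphi\in L^1_m).\tag{1.1}$$

To use (1.1), they impose rank conditions [15, $(R_2^*)$–$(R_4^*)$] that force *every* multiplier to be integrable. These conditions can fail even for the constraint $|\nabla z|\le1$. Moreover, a nonintegrable multiplier may be the one that satisfies the second-order inequality (Examples 3.1 and 3.2). This leaves two questions.

(i) Do the second-order conditions hold with integrable multipliers when no rank condition is available?

(ii) Is (1.1) then the true curvature of the constraint?

We answer them under the following standing assumptions.

- $(H_0)$ The map $g$ is $C^2$. Each $f_i$ is continuous together with its first and second derivatives in the last two variables, and these first derivatives are locally Lipschitz in all variables. The data $g,f_i$ are defined for all $t$ in $\mathbb T^n$ or $\mathbb R^n$, respectively.
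- $(H_1)$ The map $Q$ is measurable. Its images are nonempty, compact, convex and uniformly bounded, and each is a union of closed balls of a fixed radius $\rho>0$.
- $(H_2)$ There is $M_0\ge0$ such that $\Delta_t\,\delta^*(\xi|Q(t))\le M_0|\xi|$ in the sense of distributions, for all $\xi$.

In the Dirichlet case only, we also assume:

- $(H_3)$ There is $R$ such that, for every unit vector $\xi$, some $R$-Lipschitz map $x_\xi$ satisfies $|u-x_\xi(t)|^2\le R\big(\delta^*(\xi|Q(t))-\langle\xi,u\rangle\big)$ for all $t\in\Omega$ and $u\in Q(t)$.
- $(H_4)$ There are constant matrices $R_j$ with $\Delta=\sum R_j\partial_j\mathcal A$.

Conditions $(H_1)$–$(H_3)$ hold for a fixed convex body with $C^2$ boundary of positive curvature, and for nondegenerate ellipsoids depending in a $C^2$ way on $t\in\overline\Omega$. Condition $(H_4)$ holds for the gradient of a scalar or vector function. It also holds for the symmetric gradient $\mathcal Ez$, because $\Delta z=2\operatorname{div}\mathcal Ez-\nabla\operatorname{tr}\mathcal Ez$.

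Let $\hat z$ be admissible for $(\mathcal P)$. Put $x=G(\hat z)$ and $\mathcal L=G'(\hat z)=\mathcal A+g_z(\cdot,\hat z)$. Derivatives written without an argument are taken at $\hat z$.

- The point $\hat z$ is *regular* if
  - $(R_1)$ $\mathcal B\hat z\in H^1_{\rm loc}(\Omega)$;
  - $(R_2)$ the $F_i'$ with $i>p$ are linearly independent on $Z$, and there are $\bar y\in Z$ and $r>0$ such that $F_i'\bar y=0$ for $i>p$, $F_i(\hat z)+F_i'\bar y<0$ for $1\le i\le p$, and $Q(t)$ contains the ball of radius $r$ about $x(t)+\mathcal L\bar y(t)$ for a.e. $t$.
- A direction $y\in Z$ is *critical* if
  - $(C_1)$ $F_i'y=0$ for $i=0$ and $i>p$, and $F_i'y\le0$ for the active inequalities;
  - $(C_2)$ $V(x,\mathcal Ly|\mathbf Q)\ne\emptyset$.
- A sequence $z_k$ *$\Pi$-converges* to $\hat z$ if $\|z_k-\hat z\|$ is bounded, $z_k\to\hat z$ uniformly, and $\nabla z_k\to\nabla\hat z$ in $L^1$. The point $\hat z$ is a *Pontryagin minimum* if $F_0(z_k)\ge F_0(\hat z)$ eventually along each such admissible sequence. A *weak minimum* is a local minimum for $\|\cdot\|$.

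Condition $(R_2)$ is the Mangasarian–Fromovitz condition. Condition $(R_1)$ is empty if $\mathcal B=0$, and it follows from optimality under a strengthened Legendre condition (Proposition 3.4).

Let $\mathcal M$ be the set of pairs $(\alpha,\varphi)\in\mathbb R^{q+1}\times L^1_m$ such that

$$\alpha_0=1,\qquad \alpha_i\ge0,\quad\alpha_iF_i(\hat z)=0\quad(1\le i\le p),\tag{1.2}$$

$$a(t,\varphi(t))=0\ \text{ a.e.},\qquad \sum_{i=0}^q\alpha_iF_i'h+\int_\Omega\langle\varphi,\mathcal Lh\rangle=0\quad(h\in Z).\tag{1.3}$$

The first relation in (1.3) says that $\varphi(t)$ is an outward normal to $Q(t)$ at $x(t)$. For a critical direction $y$, put $d=\mathcal Ly$ and

$$\Psi(y)=\sup_{(\alpha,\varphi)\in\mathcal M}\Big\{\sum_{i=0}^q\alpha_iF_i''(y,y)+\int_\Omega\langle\varphi,g_{zz}(y,y)\rangle-2\int_\Omega\delta^*\big(\varphi(t)\big|V(x(t),d(t)|Q(t))\big)\,dt\Big\},\tag{1.4}$$

with $\sup\emptyset=-\infty$.

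Our main result is Theorem 3.1. At a regular point, it produces admissible sequences in any critical direction $y$ along which the second variation of the cost is at most $\Psi(y)$. Hence $\Psi(y)\ge0$ at a regular Pontryagin minimum, with one multiplier for all directions if $q=0$ (Theorem 3.2). If the sets have $C^2$ boundaries and $[\,\cdot\,]$ controls $\mathcal A$ in $L^2$, no bounded admissible sequence in that direction does better. We do not claim a sufficient condition for local optimality, which would have to deal with directions outside $(C_2)$.

The work on integrable multipliers closest to ours is of first order. For the scalar gradient, integrability or uniqueness was proved by Brezis [4], Feldman and McCann [11], De Pascale, Evans and Pratelli [7], and Azevedo and Santos [1]. The last paper uses a one-sided bound on a Laplacian, as in $(H_2)$. For other operators, the survey [16, section 2.3] obtains finitely additive multipliers and reports that further properties are unknown. For nonregular mixed constraints in one variable, see [9].

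Several ingredients of our proof come from elsewhere. The weighted estimate in Lemma 2.3 and its use with truncations follow ideas of [7] and of Beck, Bulíček, Málek and Süli [2], who treat strictly monotone problems with linear growth. Lemma 2.4 adapts the commutator method of DiPerna and Lions [8]. The use of approximate multipliers and exact penalties goes back to [14] and [12]. The quantity that we compute is a second subderivative of the kind studied in [5].

The new step is to mollify the arc $\hat z+sy$ at a scale proportional to $s$, which changes the cost by only a small multiple of $s^2$. In section 2 we show that, once mollified at this scale, multipliers accurate to order $s^2$ cannot concentrate. Section 3 turns this fact into admissible sequences and optimality conditions.

## 2. Approximate multipliers

Let $\eta(t)=c(1-|t|^2)_+^4$ have integral one, and put

$$\eta_\varepsilon(t)=\varepsilon^{-n}\eta(t/\varepsilon),\qquad\kappa_\varepsilon=\int_0^1\eta_{\vartheta\varepsilon}\,d\vartheta,\qquad\iota_\varepsilon=\varepsilon^{-n}1_{\{|t|\le\varepsilon\}}.$$

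Then

$$\eta_\varepsilon\le C\iota_\varepsilon\le C'\kappa_{2\varepsilon},\qquad|\nabla\eta_\varepsilon|\le C\varepsilon^{-1}\eta_\varepsilon^{3/4}\iota_\varepsilon^{1/4}.\tag{2.1}$$

A *cutoff* is a function $\chi$ with values in $[0,1]$ that is constant in the periodic case and belongs to $C_c^\infty(\Omega)$ in the Dirichlet case. Given $\chi$, define for small $\varepsilon$

$$S_\varepsilon u=\chi^2(\kappa_\varepsilon*u-u).$$

Constants may depend on $\chi$ but not on $\varepsilon$. We write $A(\zeta)=\sum\zeta_jA_j$ and $B(\zeta)=\sum\zeta_jB_j$, and $\mathcal L^*$ for the formal adjoint of $\mathcal L$.

Every $h\in Z$ is a uniform limit of test functions whose gradients converge boundedly a.e. In the Dirichlet case, replace each component $h_l$ by $(|h_l|-\delta)_+\operatorname{sgn}h_l$ and mollify. It therefore suffices to verify the equation in (1.3) on test functions.

The first lemma shows that smoothing almost preserves the constraint, and that it creates slack where the normal oscillates.

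**LEMMA 2.1.** *Let $\hat z$ be admissible, $y\in Z$, $d=\mathcal Ly$, and $v\in L^\infty_m$. There is $C$ with the following property. If $\varepsilon$ is small, $0\le s\le1$, and $x_s:=x+sd+s^2v\in\mathbf Q$, then*

$$\tilde x_s:=x_s+s^2S_\varepsilon v+\mathcal LS_\varepsilon(\hat z+sy)$$

*satisfies, for a.e. $t$ and all $\xi$,*

$$\langle\xi,\tilde x_s(t)\rangle\le\delta^*(\xi|Q(t))-\tfrac12\chi(t)^2\Theta(t,\xi)+C\varepsilon(\varepsilon+s)|\xi|,\tag{2.2}$$

*where $\Theta(\cdot,\xi)=\kappa_\varepsilon*\big(\delta^*(\xi|Q)-\langle\xi,x_s\rangle\big)\ge0$.*

*Proof.* The function $\hat z$ is Lipschitz and $\kappa_\varepsilon$ is even. Hence Taylor's formula gives $S_\varepsilon(g(\cdot,\hat z))=g_zS_\varepsilon\hat z+O(\varepsilon^2)$ uniformly. Also $\mathcal LS_\varepsilon y=S_\varepsilon d+O(\varepsilon)$. Thus

$$\tilde x_s=(1-\chi^2)x_s+\chi^2\kappa_\varepsilon*x_s+2\chi A(\nabla\chi)(\kappa_\varepsilon*\hat z-\hat z)+O(\varepsilon^2+\varepsilon s).\tag{2.3}$$

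Let $|\xi|=1$. By $(H_2)$, the function $\delta^*(\xi|Q(t))-M_0|t|^2/(2n)$ agrees locally a.e. with a superharmonic function. As $\kappa_\varepsilon$ is radial,

$$\kappa_\varepsilon*\delta^*(\xi|Q)\le\delta^*(\xi|Q)+M_0\varepsilon^2\quad\text{a.e. on }\operatorname{supp}\chi.$$

By continuity in $\xi$, one null set serves for all $\xi$. So the first two terms of (2.3) contribute at most $\delta^*(\xi|Q)-\chi^2\Theta+M_0\varepsilon^2$ to $\langle\xi,\tilde x_s\rangle$. In the periodic case the third term vanishes and we are done.

In the Dirichlet case, write $(t/\epsilon)\eta_\epsilon(t)=\nabla\Gamma_\epsilon(t)$, with $\Gamma_\epsilon$ radial and supported in $\{|t|\le\epsilon\}$. Then $\partial_\epsilon\eta_\epsilon=-\Delta\Gamma_\epsilon$, and $(H_4)$ gives

$$\partial_\epsilon(\eta_\epsilon*\hat z)=-\sum_jR_j(\partial_j\Gamma_\epsilon*\mathcal A\hat z).$$

The kernels $\partial_j\Gamma_\epsilon$ have mean zero and are dominated by $\eta_\epsilon$. Integrating in $\epsilon$, we get for every constant vector $c$

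$$|\kappa_\varepsilon*\hat z-\hat z|\le C\varepsilon\,\kappa_\varepsilon*|\mathcal A\hat z-c|.$$

At the point $t$ take $c=x_\xi(t)-g(t,\hat z(t))$. By $(H_3)$ and Jensen's inequality, the right side is at most $C\varepsilon(\Theta^{1/2}+\varepsilon+s)$. The third term of (2.3) is therefore bounded by $\frac12\chi^2\Theta+C\varepsilon(\varepsilon+s)$. □

For the rest of this section, $\hat z$ is regular.

**LEMMA 2.2.** *If $h\in Z$ is supported in a fixed compact subset of $\Omega$, then $|F_i'h|\le C\|h\|_2$. Furthermore, for fixed $y\in Z$ and $\varepsilon\to0$,*

$$\|S_\varepsilon\hat z\|\le C,\qquad[S_\varepsilon\hat z]\le C\varepsilon,\qquad|F_i'S_\varepsilon\hat z|\le C\varepsilon^2,$$

$$\|S_\varepsilon y\|\le C,\qquad[S_\varepsilon y]\to0,\qquad|F_i'S_\varepsilon y|\le C\varepsilon.$$

*Proof.* We have $F_i'h=\int\langle P^0,h\rangle+\langle P^1,\mathcal Bh\rangle$, where $P^0,P^1\in H^1_{\rm loc}$ by $(H_0)$ and $(R_1)$. Integration by parts gives the first assertion, and with it the bound on $F_i'S_\varepsilon y$. The norm estimates are standard properties of mollification. Finally,

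$$F_i'S_\varepsilon\hat z=\int\langle\chi^2P^1,\kappa_\varepsilon*\mathcal B\hat z-\mathcal B\hat z\rangle+\int\langle\chi^2P^0+2\chi B(\nabla\chi)^TP^1,\kappa_\varepsilon*\hat z-\hat z\rangle.\tag{2.4}$$

Apply to both terms the identity

$$\int\langle u,\kappa_\varepsilon*w-w\rangle=-\frac12\iint\kappa_\varepsilon(t'-t)\langle u(t')-u(t),w(t')-w(t)\rangle\,dt\,dt'.\tag{2.5}$$

Its right side is $O(\varepsilon^2)$ when $u\in H^1$ has compact support and $w\in H^1_{\rm loc}$. □

**DEFINITION.** *A sequence $(\alpha^j,\psi_j,\varepsilon_j)$, with $\alpha^j$ convergent in $\mathbb R^{q+1}$, $\psi_j\in L^1_m$ and $\varepsilon_j\to0+$, is a* sequence of approximate multipliers *if, for some $\Lambda$ and all $h\in Z$,*

$$\|\psi_j\|_1\le\Lambda,\qquad\int_\Omega a(t,\psi_j)\le\Lambda\varepsilon_j^2,\qquad\Big|\sum_i\alpha^j_iF_i'h+\int_\Omega\langle\psi_j,\mathcal Lh\rangle\Big|\le\Lambda\big(\varepsilon_j^2\|h\|+\varepsilon_j[h]\big).\tag{2.6}$$

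Given such a sequence, extend $\psi_j$ by zero and put

$$\lambda_j=\eta_{\varepsilon_j}*|\psi_j|,\qquad\sigma_j=\eta_{\varepsilon_j}*\psi_j,\qquad\nu_j=\sigma_j/\lambda_j,\qquad\bar\psi_j=\psi_j/|\psi_j|.$$

Quotients are zero where the denominator vanishes, and $\nu_j$ is differentiated only on $\{\lambda_j>0\}$. We often omit the index $j$.

**LEMMA 2.3.** *Let $U$ be open with compact closure in $\Omega$. Then, for large $j$,*

$$\int_Ua(t,\sigma)\le C\varepsilon^2,\qquad\int_U\lambda|\nabla\nu|\le C.\tag{2.7}$$

*Moreover, for every bounded measurable $\omega$,*

$$\int_U\!\int|\nabla\eta_\varepsilon(t'-t)|\,|\omega(t',t)|\,|\bar\psi(t)-\nu(t')|\,|\psi(t)|\,dt\,dt'\le C\Big(\int_U\!\int\eta_\varepsilon(t'-t)|\omega(t',t)|^4|\psi(t)|\,dt\,dt'\Big)^{1/4}.\tag{2.8}$$

*Proof.* Take $\chi=1$ near $\overline U$. By (2.6) and Lemma 2.2, $\int\langle\psi,\mathcal LS_{2\varepsilon}\hat z\rangle=O(\varepsilon^2)$. Use (2.2) with $s=0$, scale $2\varepsilon$, and $\xi=\psi(t)$, and integrate over $\Omega$. With (2.1) and (2.6) this gives

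$$\int_U\!\int\eta_\varepsilon(t'-t)\,a(t',\psi(t))\,dt\,dt'\le C\varepsilon^2.\tag{2.9}$$

Since $a(t',\cdot)$ is sublinear, the first estimate in (2.7) follows.

By $(H_1)$, $x(t')=c+\rho e$, where $|e|\le1$ and $Q(t')$ contains the ball of radius $\rho$ about $c$. Hence, for $|\xi|=1$,

$$a(t',\xi)\ge\rho\langle\xi,\xi-e\rangle\ge\tfrac\rho2|\xi-e|^2.\tag{2.10}$$

The vector $\nu(t')$ is the mean of $\bar\psi$ for the weight $\eta_\varepsilon(t'-\cdot)|\psi|$, so it minimizes the mean square deviation. Thus (2.9) and (2.10) yield

$$\int_U\!\int\eta_\varepsilon(t'-t)|\bar\psi(t)-\nu(t')|^2|\psi(t)|\,dt\,dt'\le C\varepsilon^2.$$

Now (2.8) follows from (2.1) and Hölder's inequality with exponents $2,4,4$. The second estimate in (2.7) is the case $\omega=1$, because

$$\lambda(t')\,\partial_l\nu(t')=\int\partial_l\eta_\varepsilon(t'-t)\big(\bar\psi(t)-\nu(t')\big)|\psi(t)|\,dt.\qquad\square$$

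**LEMMA 2.4.** *For each $\alpha\in\mathbb R^{q+1}$, at most one $\varphi\in L^1_m$ satisfies (1.3).*

*Proof.* By (2.10), each normal cone of $Q(t)$ is contained in a ray. Two solutions can therefore be written as $(1\pm u)\varphi$, where $\varphi$ is a solution, $u$ is a scalar function with $|u|\le1$, and $\mathcal L^*(u\varphi)=0$.

Apply Lemma 2.3 with $\psi_j=\varphi$ and any $\varepsilon_j\to0+$. Put $u_\varepsilon=\eta_\varepsilon*(u|\varphi|)/\lambda$ and $c_\varepsilon=\eta_\varepsilon*(u\varphi)-u_\varepsilon\sigma$. On $U_\varepsilon=U\cap\{\lambda>0\}$,

$$c_\varepsilon(t')=\int\eta_\varepsilon(t'-t)\big(u(t)-u_\varepsilon(t')\big)\big(\bar\psi(t)-\nu(t')\big)|\varphi(t)|\,dt.$$

When this is differentiated, only the derivative of the kernel contributes, since both differences have weighted mean zero. Also,

$$\int_U\!\int\eta_\varepsilon(t'-t)|u(t)-u_\varepsilon(t')|^4|\varphi(t)|\le4\int_U\!\int\eta_\varepsilon(t'-t)|u(t)-u(t')|^2|\varphi(t)|\to0,$$

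by Lebesgue's differentiation theorem and dominated convergence. Hence (2.8) shows that $\int_{U_\varepsilon}(|c_\varepsilon|+|\nabla c_\varepsilon|)\to0$.

By Lemma 2.2, $\mathcal L^*\varphi\in L^2_{\rm loc}$. Therefore $\mathcal L^*\sigma\to\mathcal L^*\varphi$ and $\mathcal L^*(\eta_\varepsilon*(u\varphi))\to0$ in $L^1(U)$. It follows that $\int_{U_\varepsilon}|\mathcal L^*(u_\varepsilon\sigma)|\to0$.

Let $b(u)=(u^2+\delta^2)^{1/2}$. The function $b(u_\varepsilon)\sigma$ is continuous and vanishes where $\lambda=0$. Its gradient is bounded on $\{\lambda>0\}$, because $\lambda|\nabla u_\varepsilon|$ is bounded for fixed $\varepsilon$. So it is locally Lipschitz, and on $U_\varepsilon$

$$\mathcal L^*(b(u_\varepsilon)\sigma)=b'(u_\varepsilon)\mathcal L^*(u_\varepsilon\sigma)+\big(b(u_\varepsilon)-u_\varepsilon b'(u_\varepsilon)\big)\mathcal L^*\sigma.$$

Here $|b'|\le1$ and $0\le b-ub'\le\delta$. Moreover, $b(u_\varepsilon)\sigma\to b(u)\varphi$ in $L^1(U)$. Letting $\varepsilon\to0$ and then $\delta\to0$, we obtain $\mathcal L^*(|u|\varphi)=0$ in $\Omega$. In particular $\int|u|\langle\varphi,\mathcal L\bar y\rangle=0$.

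On the other hand, $(R_2)$ says that for a.e. $t$ and all $\xi$,

$$r|\xi|\le a(t,\xi)-\langle\xi,\mathcal L\bar y(t)\rangle.\tag{2.11}$$

Taking $\xi=|u|\varphi$ and integrating gives $u\varphi=0$. □

The next theorem takes the place of the rank conditions of [15].

**THEOREM 2.5.** *Let $\hat z$ be regular, and let $(\alpha^j,\psi_j,\varepsilon_j)$ be a sequence of approximate multipliers with $\alpha^j\to\alpha$. Then (1.3) has a unique solution $\varphi\in L^1_m$. For every cutoff $\chi$ and every $v\in L^\infty_m$,*

$$\limsup_{j\to\infty}\Big|\int_\Omega\langle\psi_j,v+S_{\varepsilon_j}v\rangle-\int_\Omega\langle\varphi,v\rangle\Big|\le C_0\|v\|_\infty\int_\Omega(1-\chi^2)|\varphi|,\tag{2.12}$$

*where $C_0=1+\|\mathcal L\bar y\|_\infty/r$.*

*Proof.* **Step 1: the mollified equation.** Let $U$ be as in Lemma 2.3 and $h\in C_c^\infty(U)$. Since $g_z(\cdot,\hat z)$ is Lipschitz,

$$\int\langle\sigma,\mathcal Lh\rangle=\int\langle\psi,\mathcal L(\eta_\varepsilon*h)\rangle+O(\varepsilon\|h\|_\infty).$$

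We have $\|\eta_\varepsilon*h\|\le C\|h\|_\infty/\varepsilon$ and $[\eta_\varepsilon*h]\le\|h\|_\infty+C\|h\|_2/\varepsilon$. By (2.6) and Lemma 2.2, it follows that $|\int\langle\mathcal L^*\sigma,h\rangle|\le C(\varepsilon\|h\|_\infty+\|h\|_2)$. Hence, for measurable $E\subset U$,

$$\int_E|\mathcal L^*\sigma|\le C(\varepsilon+|E|^{1/2}).\tag{2.13}$$

**Step 2: truncation.** For integers $k\ge2$ and $l\ge0$, put

$$\tau_k(l)=\int_1^2\min(l,k^\vartheta)\,d\vartheta,\qquad\beta_k(l)=l-\tau_k(l).$$

Each $\tau_k$ is bounded, and $\tau_k$ increases with $k$. The function $\beta_k$ is $C^1$, vanishes on $[0,k]$, and satisfies

$$0\le\beta_k'\le1,\qquad0\le l\beta_k'(l)-\beta_k(l)=\int_1^2k^\vartheta1_{\{k^\vartheta<l\}}\,d\vartheta\le\frac l{\log k}.$$

By the chain rule,

$$\mathcal L^*(\beta_k(\lambda)\nu)=\beta_k'(\lambda)\mathcal L^*\sigma+\big(\beta_k(\lambda)-\lambda\beta_k'(\lambda)\big)\mathcal L^*\nu.$$

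Since $|\{\lambda>k\}|\le\Lambda/k$, estimates (2.7) and (2.13) give

$$\int_U|\mathcal L^*(\beta_k(\lambda)\nu)|\le C\Big(\varepsilon+\frac1{\log k}\Big).\tag{2.14}$$

**Step 3: the limit.** Pass to a subsequence such that $\tau_k(\lambda_j)\nu_j\to\varphi_k$ and $\tau_k(\lambda_j)\to\mu_k$ weakly* in $L^\infty(\Omega)$, for every $k$. Then $\int\mu_k\le\Lambda$, and $|\varphi_{k'}-\varphi_k|\le\mu_{k'}-\mu_k$ for $k'>k$. So $\varphi_k$ converges in $L^1_m$ to some $\varphi$.

For $h\in C_c^\infty(U)$, (2.6) gives $\int\langle\sigma_j,\mathcal Lh\rangle\to-\sum\alpha_iF_i'h$. Since $\sigma=\tau_k(\lambda)\nu+\beta_k(\lambda)\nu$, (2.14) implies

$$\Big|\sum\alpha_iF_i'h+\int\langle\varphi_k,\mathcal Lh\rangle\Big|\le\frac{C\|h\|_\infty}{\log k}.$$

Thus $\varphi$ solves the equation in (1.3). For $u\in\mathbf Q$ and measurable $E\subset U$, we also have

$$\int_E\langle\tau_k(\lambda_j)\nu_j,u-x\rangle\le\int_Ua(t,\sigma_j)\to0.$$

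Hence $\langle\varphi,u-x\rangle\le0$ a.e. Using a countable family of selections that is pointwise dense in $Q$, we get $a(t,\varphi)=0$ a.e. So $\varphi$ satisfies (1.3), and it is unique by Lemma 2.4.

**Step 4: no mass is lost.** Let $U\supset\operatorname{supp}\chi$, and put

$$I_j(v)=\int\langle\psi_j,v+\chi^2(\eta_{\varepsilon_j}*v-v)\rangle,\qquad J_{jk}(v)=\int(1-\chi^2)\langle\psi_j,v\rangle+\int\chi^2\langle\beta_k(\lambda_j)\nu_j,v\rangle.$$

Moving the convolution onto $\psi_j$, we find that for fixed $k$,

$$I_j(v)-J_{jk}(v)\to\int\chi^2\langle\varphi_k,v\rangle.\tag{2.15}$$

Let $\bar d=-\mathcal L\bar y$. By (2.11), (2.6) and (2.7),

$$r|J_{jk}(v)|\le\|v\|_\infty\big(J_{jk}(\bar d)+o(1)\big).\tag{2.16}$$

The functions $h_j=\bar y+\chi^2(\eta_{\varepsilon_j}*\bar y-\bar y)$ are bounded in $Z$. They satisfy $F_i'h_j\to F_i'\bar y$ and $I_j(\bar d)=-\int\langle\psi_j,\mathcal Lh_j\rangle+o(1)$. Therefore (2.6) and (1.3) give $I_j(\bar d)\to\int\langle\varphi,\bar d\rangle$. By (2.15),

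$$J_{jk}(\bar d)\to\int\langle\varphi-\chi^2\varphi_k,\bar d\rangle.$$

Combining this with (2.15) and (2.16), we obtain

$$\limsup_j\Big|I_j(v)-\int\langle\varphi,v\rangle\Big|\le C_0\|v\|_\infty\int|\varphi-\chi^2\varphi_k|.$$

Letting $k\to\infty$ proves (2.12) along the subsequence, with $\eta_{\varepsilon_j}$ in place of $\kappa_{\varepsilon_j}$. The argument applies to every subsequence and $\varphi$ is unique, so the estimate holds along the whole sequence.

Finally, for $0<\vartheta\le1$, the sequence $(\alpha^j,\psi_j,\vartheta\varepsilon_j)$ also satisfies (2.6), with a larger $\Lambda$. So the same estimate holds with $\eta_{\vartheta\varepsilon_j}$. Integration in $\vartheta$ and Fatou's lemma for bounded functions give (2.12). □

## 3. Applications to optimization theory

For weak minima we use one more condition.

- $(R_3)$ A representative of $\nabla\hat z$ is continuous at every point in the periodic case, and at almost every point in the Dirichlet case.

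**THEOREM 3.1.** *Let the standing assumptions hold, let $\hat z$ be a regular admissible point of $(\mathcal P)$, and let $y$ be a critical direction.*

(i) *The set $\mathcal M$ is compact and convex, and $\alpha$ determines $\varphi$ on it. If $\mathcal M\neq\emptyset$, the supremum in (1.4) is attained.*

(ii) *There are $s_k\to0+$ and admissible points $z_k$, $\Pi$-converging to $\hat z$, such that*

$$[z_k-\hat z-s_ky]=o(s_k)\tag{3.1}$$

*and*

$$\limsup_{k\to\infty}\ 2\,\frac{F_0(z_k)-F_0(\hat z)}{s_k^2}\le\Psi(y).$$

*If $(R_3)$ holds or $\mathcal M=\emptyset$, one can also achieve $\|z_k-\hat z\|\to0$.*

(iii) *Suppose that $\partial Q(t)$ is $C^2$ for a.e. $t$, and that $\|\mathcal Ah\|_2\le C[h]$ on $Z$. Let $s_k\to0+$, and let $z_k$ be admissible points that satisfy (3.1), with $\|z_k-\hat z\|$ bounded. Then*

$$\liminf_{k\to\infty}\ 2\,\frac{F_0(z_k)-F_0(\hat z)}{s_k^2}\ge\Psi(y).$$

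The direction $y=0$ is critical by $(R_2)$. So (i) and (ii) give the following optimality conditions at once.

**THEOREM 3.2.** *Let the standing assumptions hold and let $\hat z$ be a regular weak minimum of $(\mathcal P)$. Then $\mathcal M\ne\emptyset$. Suppose further that $\hat z$ is a Pontryagin minimum or satisfies $(R_3)$. Then, for every critical direction $y$, there is $(\alpha,\varphi)\in\mathcal M$ such that*

$$\sum_{i=0}^q\alpha_iF_i''(y,y)+\int_\Omega\langle\varphi,g_{zz}(y,y)\rangle\ge2\int_\Omega\delta^*\big(\varphi(t)\big|V(x(t),\mathcal Ly(t)|Q(t))\big)\,dt.\tag{3.2}$$

*If $q=0$, then $\mathcal M$ has one element, and it satisfies (3.2) for all critical directions.*

The points constructed below need not be close to $\hat z$ in the norm $\|\cdot\|$, so we need a suitable form of metric regularity. Put

$$\operatorname{res}(z)=\sum_{1\le i\le p}F_i(z)_++\sum_{i>p}|F_i(z)|+\operatorname*{ess\,sup}_t\operatorname{dist}(G(z)(t),Q(t)).$$

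**LEMMA 3.3.** *Assume $(R_2)$ and let $R_0>0$. There are $\delta,K>0$ with the following property. If $\|z'-\hat z\|\le R_0$, $[z'-\hat z]\le\delta$ and $\operatorname{res}(z')\le\delta$, then some admissible $z$ satisfies*

$$\|z-z'\|+|F_0(z)-F_0(z')|\le K\operatorname{res}(z').$$

*Proof.* Choose $e_l\in Z$ with $F_i'e_l=\delta_{il}$ for $i,l>p$. Let $\varrho=\operatorname{res}(z')$ and $\tau=K_1\varrho$, and put

$$z=z'+\tau(\hat z+\bar y-z')+\sum_{l>p}b_le_l,\qquad|b_l|\le2\varrho.$$

On bounded sets, the derivatives of $F_i$ and $G$ at $z''$ tend in operator norm to those at $\hat z$ as $[z''-\hat z]\to0$. Hence, for fixed $K_1$ and uniformly as $\delta\to0$,

$$F_i(z)=(1-\tau)F_i(z')+\tau\big(F_i(\hat z)+F_i'\bar y\big)+\sum b_lF_i'e_l+o(\varrho),$$

$$G(z)=(1-\tau)G(z')+\tau(x+\mathcal L\bar y)+\sum b_l\mathcal Le_l+o(\varrho).$$

Take $K_1$ large and then $\delta$ small. By $(R_2)$, the inequalities and the inclusion hold for all $b$ in the cube $|b_l|\le2\varrho$. The map $b\mapsto(b_i-F_i(z))_{i>p}$ sends this cube into itself, and at a fixed point the equalities hold too. Finally, $\|z-z'\|\le C\varrho$, and $F_0$ is Lipschitz on bounded sets. □

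*Proof of Theorem 3.1.* (i) The set $\mathcal M$ is closed and convex. Testing (1.3) with $\bar y$ bounds $\|\varphi\|_1$ and $\alpha_1,\dots,\alpha_p$. Linear independence then bounds the other $\alpha_i$. By Lemma 2.4, the projection $(\alpha,\varphi)\mapsto\alpha$ is injective on the convex set $\mathcal M$, hence on its affine hull. So $\mathcal M$ is finite-dimensional and compact. By (1.1), the expression in (1.4) is an infimum of continuous affine functions, so its supremum is attained.

(ii) **Step 1: a penalized problem.** Fix $v\in\mathbf V=V(x,d|\mathbf Q)$ and a cutoff $\chi$. Put $v_0=\frac12g_{zz}(y,y)-v$ and

$$\Psi_{v,\chi}=\sup_{(\alpha,\varphi)\in\mathcal M}\Big\{\frac12\sum\alpha_iF_i''(y,y)+\int\langle\varphi,v_0\rangle+C_0\|v_0\|_\infty\int(1-\chi^2)|\varphi|\Big\}.$$

Since $\mathcal M$ is compact, the last term can be made uniformly small by the choice of $\chi$. The minimax theorem [10] on $\mathcal M\times\mathbf V$, together with (1.1), then gives

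$$\inf_{v,\chi}\Psi_{v,\chi}=\tfrac12\Psi(y).\tag{3.3}$$

Let $0<\theta<1$ and $\varepsilon=\theta s$. The estimates below hold for $s$ smaller than a bound depending on $\theta$. Constants in $O(\cdot)$ are independent of $s$ and $\theta$, while those in $O_\theta(\cdot)$ may depend on $\theta$. Define

$$H_s=\{h\in Z:\|h\|\le\theta,\ [h]\le\theta s\},\qquad z_{s,h}=\hat z+sy+S_\varepsilon(\hat z+sy)+h.$$

For $h\in H_s$ we have $\|z_{s,h}-\hat z\|\le R_0:=2\|\nabla\hat z\|_\infty+2$. By Lemma 2.2, also $[z_{s,h}-\hat z-sy]=O(\theta s)$. Taylor's formula and Lemma 2.2 yield

$$F_i(z_{s,h})=F_i(\hat z)+sF_i'y+\tfrac12s^2F_i''(y,y)+F_i'h+O(\theta s^2),\tag{3.4}$$

$$G(z_{s,h})=\tilde x_s+\mathcal Lh+s^2(v_0+S_\varepsilon v_0)+O(\theta s^2)\quad\text{in }L^\infty_m.\tag{3.5}$$

Here $\tilde x_s$ is as in Lemma 2.1, and we used that $S_\varepsilon(g_{zz}(y,y))\to0$ uniformly.

Take $K$ from Lemma 3.3. Let $Y$ be the set of $(\alpha,\psi)\in\mathbb R^{q+1}\times L^1_m$ such that $\alpha_0=1$, $\alpha_1,\dots,\alpha_p\ge0$, $|\alpha_i|\le K$ for $i\ge1$, and $\|\psi\|_1\le K$. For $(\alpha,\psi)\in Y$ put

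$$\ell(h)=\sum\alpha_iF_i'h+\int\langle\psi,\mathcal Lh\rangle,\qquad T=\frac12\sum\alpha_iF_i''(y,y)+\int\langle\psi,v_0+S_\varepsilon v_0\rangle,$$

$$E=-\sum_{i\ge1}\alpha_iF_i(\hat z)-s\sum_{i\ge0}\alpha_iF_i'y+\int\big(\delta^*(\psi|Q)-\langle\psi,\tilde x_s\rangle\big).$$

The quantity $T$ is bounded. By $(C_1)$ and Lemma 2.1, $E\ge-O(\theta s^2)$. By (3.4) and (3.5),

$$F_0(z_{s,h})-F_0(\hat z)+K\operatorname{res}(z_{s,h})=\sup_Y\big(\ell(h)+s^2T-E\big)+O(\theta s^2).\tag{3.6}$$

The set $H_s$ is convex and compact for uniform convergence. The functional $\ell$ is continuous on it, since gradients converge weakly*. The function $\ell(h)+s^2T-E$ is affine in $h$ and concave in $(\alpha,\psi)$. By [10],

$$m_s:=\min_{H_s}\sup_Y\big(\ell(h)+s^2T-E\big)=\sup_Y\Big(s^2T-E-\max_{H_s}|\ell|\Big).\tag{3.7}$$

In particular, $m_s\le O(s^2)$.

**Step 2: its value.** We claim that

$$\limsup_{s\to0+}m_s/s^2\le\Psi_{v,\chi}+O(\theta).\tag{3.8}$$

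There is nothing to prove if the left side is $-\infty$. Otherwise, let it be the limit along $s=s_j\to0$. Choose $(\alpha^j,\psi_j)\in Y$ attaining the last supremum in (3.7) within $s_j^3$. We may assume that $\alpha^j\to\alpha$.

Since $m_{s_j}/s_j^2$ is bounded, both $E$ and $\max_{H_s}|\ell|$ are $O_\theta(s^2)$ for these pairs. By homogeneity,

$$|\ell(h)|\le C_\theta\big(s^2\|h\|+s[h]\big)\qquad(h\in Z).$$

Thus $s\ell(y)=O_\theta(s^2)$. With Lemma 2.2, we also get $\int\langle\psi_j,\mathcal LS_\varepsilon(\hat z+sy)\rangle=O_\theta(s^2)$. Inserting the definition of $\tilde x_s$ into $E$, we find

$$E=-\sum_{i\ge1}\alpha_i^jF_i(\hat z)+\int a(t,\psi_j)+O_\theta(s^2).$$

The two main terms are nonnegative, so each is $O_\theta(s^2)$. Therefore $\alpha$ satisfies (1.2), and $(\alpha^j,\psi_j,\theta s_j)$ is a sequence of approximate multipliers. Theorem 2.5 gives $\varphi$ with $(\alpha,\varphi)\in\mathcal M$, and it shows that $\limsup T\le\Psi_{v,\chi}$. Since $m_s/s^2\le T+s+O(\theta)$, the claim follows.

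**Step 3: admissible points.** Let $h_s$ attain the minimum in (3.7). As $F_0'y=0$, (3.4) gives $F_0(z_{s,h_s})-F_0(\hat z)=O(\theta s)$. By (3.6), $\operatorname{res}(z_{s,h_s})=O(\theta s)$. Lemma 3.3 now yields admissible points $z_s$. By (3.6) and (3.8), they satisfy

$$\limsup_{s\to0+}\frac{F_0(z_s)-F_0(\hat z)}{s^2}\le\Psi_{v,\chi}+O(\theta),$$

$$[z_s-\hat z-sy]=O(\theta s),\qquad\limsup_{s\to0+}\|z_s-\hat z-S_\varepsilon\hat z\|\le\theta.$$

As $\varepsilon\to0$, the functions $S_\varepsilon\hat z$ $\Pi$-converge to zero, and $\limsup\|S_\varepsilon\hat z\|\le2\|\nabla\hat z\|_\infty$. Choose $(v_k,\chi_k)$ approaching the infimum in (3.3), then $\theta_k$ small, and then $s_k$ small. This gives the required sequence.

For convergence in norm we must also make $\|S_\varepsilon\hat z\|$ small. If $\mathcal M=\emptyset$, take $\chi=0$. In the periodic case, $(R_3)$ gives $\|S_\varepsilon\hat z\|\to0$. In the Dirichlet case, $(R_3)$ implies that the points where the oscillation of $\nabla\hat z$ is at least $1/k$ form a relatively closed null set. We can choose $\chi_k$ with support outside this set without affecting (3.3). Then $\limsup_{\varepsilon\to0}\|S_\varepsilon\hat z\|\le1/k$.

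(iii) Let $(\alpha,\varphi)\in\mathcal M$ and $L(z)=\sum\alpha_iF_i(z)+\int\langle\varphi,G(z)\rangle$. Then $L'(\hat z)=0$ on $Z$, and (3.1) gives

$$F_0(z_k)-F_0(\hat z)\ge\tfrac12s_k^2L''(y,y)+o(s_k^2)+\int\langle\varphi,x-G(z_k)\rangle.$$

By $(C_2)$, $\langle\varphi,d\rangle\le0$ a.e. Then (1.3) and $(C_1)$ force $\langle\varphi,d\rangle=0$ a.e. Where $\varphi(t)\ne0$, let $\mathrm{II}_t\ge0$ be the second fundamental form of $\partial Q(t)$ at $x(t)$. Writing the boundary as a graph over its tangent plane, we get

$$-2\delta^*\big(\varphi(t)\big|V(x(t),d(t)|Q(t))\big)=|\varphi(t)|\,\mathrm{II}_t(d(t),d(t)).\tag{3.9}$$

Pass to a subsequence that realizes the lower limit and along which $(G(z_k)-x)/s_k\to d$ a.e. The same graph representation gives

$$\liminf_k\,2s_k^{-2}\langle\varphi,x-G(z_k)\rangle\ge|\varphi|\,\mathrm{II}_t(d,d)\quad\text{a.e. on }\{\varphi\ne0\}.$$

These integrands are nonnegative, so Fatou's lemma completes the proof. □

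We next verify $(R_1)$ for problems of Legendre type.

**PROPOSITION 3.4.** *Let $\hat z$ be a weak minimum satisfying $(R_2)$. Suppose that, in the last variable, $f_0$ has a positive definite Hessian, $f_1,\dots,f_p$ are convex, and the remaining $f_i$ are affine. Then $(R_1)$ holds.*

*Proof.* By $(R_2)$ and the multiplier rule in Banach spaces [3, Theorem 3.9], there are $\alpha$ satisfying (1.2) and a normal $w^*\in(L^\infty_m)^*$ to $\mathbf Q$ at $x$ such that $F'+w^*\circ\mathcal L=0$, where $F=\sum\alpha_iF_i$. Lemma 2.1 with $s=0$ shows that $x+\mathcal LS_\varepsilon\hat z$ lies within $C\varepsilon^2$ of $\mathbf Q$. Hence $F'S_\varepsilon\hat z\ge-C\varepsilon^2$. Put

$$D_\varepsilon=\iint\kappa_\varepsilon(t'-t)\chi(t)^2|\mathcal B\hat z(t')-\mathcal B\hat z(t)|^2\,dt\,dt'.$$

Apply (2.5) to formula (2.4) for $F$. On bounded sets, the integrand of $F$ is uniformly convex in its last variable, and its derivatives in the last two variables are Lipschitz. Also $|\chi(t')^2-\chi(t)^2|\le C\varepsilon(\chi(t)+\varepsilon)$ for $|t'-t|\le\varepsilon$. Therefore

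$$F'S_\varepsilon\hat z\le-cD_\varepsilon+C\varepsilon D_\varepsilon^{1/2}+C\varepsilon^2$$

with $c>0$, and so $D_\varepsilon\le C\varepsilon^2$. By (2.1), $\nabla(\eta_{\varepsilon/2}*\mathcal B\hat z)$ is bounded in $L^2$ on the set where $\chi=1$. This proves $(R_1)$. □

For one smooth mixed inequality, Theorem 3.2 gives the classical second variation with no extra term. The derivative of the constraint with respect to $\nabla z$ is allowed to vanish on the contact set.

**COROLLARY 3.5.** *In the Dirichlet case, replace the inclusion in $(\mathcal P)$ by $c(t,z,\nabla z)\le0$. Assume that $c$ is $C^2$ with a positive definite Hessian in its last variable. Denote by $\hat c$, $\hat c'h$ and $\hat c''(h,h)$ the value and the first two variations of $c(\cdot,z,\nabla z)$ at $\hat z$. Let $\hat z$ be a Pontryagin minimum satisfying $(R_1)$ and $(R_2)$, where the last requirement of $(R_2)$ now reads $\operatorname{ess\,sup}(\hat c+\hat c'\bar y)<0$.*

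*Let $y\in Z$ satisfy $(C_1)$ and $(\hat c'y)_+^2\le M|\hat c|$ a.e. for some $M$. Then there are $\alpha$ satisfying (1.2) and $\lambda\in L^1(\Omega)$, with $\lambda\ge0$ and $\lambda\hat c=0$, such that*

$$\sum\alpha_iF_i'h+\int_\Omega\lambda\,\hat c'h=0\quad(h\in Z),\qquad\sum\alpha_iF_i''(y,y)+\int_\Omega\lambda\,\hat c''(y,y)\ge0.$$

*Proof.* Let $D$ be a closed ball about the origin in the variables $w=(t,z,P)$, so large that the essential range of $(t,\hat z,\nabla\hat z)$ lies in the interior of $\frac12D$. On $D\times\mathbb R$ put

$$\Upsilon(w,u)=c(w)+K(|t|^2+|z|^2)+\Xi(w)-u+\delta u^2,$$

with the following successive choices.

- $K$ is so large that the sum of the first two terms has a positive definite Hessian on $D$.
- $\delta>0$ is so small that this sum is less than $1/(4\delta)$ on $D$, and $u-\delta u^2=K(|t|^2+|z|^2)$ has a smooth solution $u(t,z)$ near $D$. We extend this solution smoothly to all $(t,z)$.
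- $\Xi\ge0$ is convex and $C^2$, vanishes on $\frac12D$, and makes $\Upsilon>0$ for $w\in\partial D$.

Then $Q=\{\Upsilon\le0\}$ is a convex body with $C^2$ boundary of positive curvature. With $G(z)=(t,z,\nabla z,u(t,z))$, the standing assumptions hold. The inclusion $G(z)\in Q$ implies $c\le0$, and $\Upsilon(G(z))=c(\cdot,z,\nabla z)$ for $z$ near $\hat z$. So $\hat z$ is a Pontryagin minimum of the new problem, and $(R_2)$ holds with a small multiple of $\bar y$.

For $\Lambda>0$, $|e|\le1$ and small $s$, Taylor's formula gives

$$\Upsilon\big(x+sd+s^2(\Lambda\mathcal L\bar y+e)\big)\le\tfrac12\hat c+s\,\hat c'y+\Lambda s^2(\hat c+\hat c'\bar y)+Cs^2,$$

with $C$ independent of $\Lambda$. The first two terms on the right sum to at most $Ms^2/2$. Thus $\Lambda\mathcal L\bar y\in\mathbf V$ for large $\Lambda$, and $y$ is critical.

Apply Theorem 3.2 and write $\varphi=\lambda\nabla\Upsilon(x)$. By (3.9), the right side of (3.2) equals $-\int\lambda\Upsilon''(x)(d,d)$. The chain rule gives the assertion. □

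The first example shows that the sequences in Theorem 3.1 cannot in general be taken on parabolic arcs.

*Example 3.1.* On $\mathbb T^2$, with coordinates in $[-\pi,\pi]$, minimize $F_0(z)=\int z\cos t_1$ subject to $|\nabla z|\le1$. The point $\hat z=|t_1|$ is regular, with $\bar y=-\hat z$, and $\varphi=(\sin t_1,0)$.

Let $U\subset\mathbb T$ be open, dense and symmetric, with $|U|<2\pi$. Let $y=y(t_2)$ satisfy $y'=1_U\operatorname{sgn}t_2$. This direction is critical, and $\Psi(y)=4|U|$ by (3.9).

Suppose that $\hat z+sy+s^2w+o(s^2)$ is admissible, with the remainder measured in $Z$. Then $\operatorname{sgn}(t_1)\partial_1w\le-\frac12$ a.e. on $\mathbb T\times U$. Since $w$ is continuous and $U$ is dense, this holds a.e. on $\mathbb T^2$. The second variation along the arc is therefore

$$2F_0(w)=-2\int\sin t_1\,\partial_1w\ge8\pi>\Psi(y).$$

Now take densities $u_k\ge0$ supported in $U$ that converge weakly, as measures, to Lebesgue measure on $\mathbb T$. Every weak* cluster point of $u_k(t_2)\varphi$ in $(L^\infty_2)^*$ is a multiplier carried by $\mathbb T\times U$. By Lemma 2.4 it is not integrable. Hence the rank conditions of [15] fail.

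In the second example, Theorem 3.2 rejects a point that passes the test of [15, Theorem 1.1] in every critical direction.

*Example 3.2.* Let $U\subset\mathbb T$ be open, dense and $\pi$-periodic, with $|U|<\pi$. Put $e(t)=(\cos t,\sin t)$. Let $Q$ be a planar convex body whose radius of curvature at the normal $e(t)$ is $\varrho(t)=1-\frac121_U(t)$ a.e., and let $\hat z(t)$ be the corresponding boundary point. Take $\Omega=\mathbb T$, $G(z)=z$, and

$$F_0(z)=-\int\Big(\langle e,z\rangle+\tfrac34|z-\hat z|^2\Big).$$

The standing assumptions hold, $\hat z$ is regular, and $\varphi=e$. The critical directions are the Lipschitz fields orthogonal to $e$.

Let $w^*$ be a weak* cluster point of $u_ke$, with $u_k$ as before. It is a multiplier. For a critical $y$, every $v\in\mathbf V$ satisfies $\langle e,v\rangle\le-|y|^2$ a.e. on $U$. Therefore

$$2\delta^*(w^*|\mathbf V)\le-2\int|y|^2\le F_0''(y,y),$$

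which is the inequality of [15, Theorem 1.1].

On the other hand, $\partial Q$ has a second-order expansion at $\hat z(t)$ for a.e. $t$, so (3.9) applies. For the unit tangent field $y=e'$ we get $\Psi(y)=\int(\varrho^{-1}-\frac32)=|U|-\pi<0$. Thus $\hat z$ is not a Pontryagin minimum.

The last example shows that neither $(H_1)$ nor $(H_2)$ can be weakened to $C^{1,\vartheta}$ smoothness with $\vartheta<1$.

*Example 3.3.* Let $1<\gamma\le2$ and $0<\beta(\gamma-1)<1$. Define $\hat z$ on $\mathbb T$ by $\hat z(0)=1$ and $\hat z'=|\sin t|^\beta\operatorname{sgn}\sin t$. Let $Q(t)$ be the centered $\ell^\gamma$ ball in $\mathbb R^2$ whose boundary passes through $(\hat z,\hat z')$. Minimize $-\int z$ subject to $(z,z')\in Q(t)$. The point $\hat z$ is regular, with $\bar y=-\hat z$.

The function $b=(\hat z/|\hat z'|)^{\gamma-1}\operatorname{sgn}\hat z'$ is integrable. Let $\phi$ be odd, with $\phi'=b\phi-1$ on $(0,\pi)$ and $\phi(\pi)=0$. Then $\phi>0$ on $(0,\pi)$, the vector $(b\phi,\phi)$ is an outward normal, and

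$$\int z=2\phi(0+)z(0)+\int(b\phi z+\phi z')\qquad(z\in Z).$$

Admissible points satisfy $z(0)\le1$, so $\hat z$ is a global minimum.

The second component of an integrable multiplier would be an absolutely continuous solution of $\varphi_2'=b\varphi_2-1$ with $\varphi_2\sin t\ge0$. Then $\varphi_2(0)=0$, and the equation makes $\varphi_2$ negative just to the right of $0$. This is a contradiction, so $\mathcal M=\emptyset$.

For $\gamma=2$ and $\frac12<\beta<1$, the sets are discs with a $C^{1,2\beta-1}$ radius, so only $(H_2)$ fails. For $\gamma<2$ and $\beta=2/\gamma$, the radius is $C^2$ and the boundaries are $C^{1,\gamma-1}$, so only $(H_1)$ fails.
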